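# A Sharp Statistical–Computational Gap in Blind Deconvolution of Graph Signals with Bounded Kurtosis, Unless NP = RP

Claude

*Autonomous unpublished manuscript*

**Abstract.** We study how many snapshots are needed to estimate a shift-invariant channel on a graph of order $N$, when the source has known covariance and bounded kurtosis but is otherwise arbitrary. The guarantee for the spanning-tree method of Zare, Shi and Sun requires at least of order $D_0^2$ snapshots, where $1/D_0$ is the weakest nonzero spectral correlation of the source. For every $\varepsilon>0$ we construct source covariances with $D_0^2\ge N^{1-\varepsilon}$ and determine three sample sizes for them, up to constant factors, at fixed accuracy and confidence $1-1/N$. The optimal sample size is $\log N$ for all-pass channels, and $D_0^{2/3}\log N$ for channels with unknown magnitudes in $[1/2,2]$. Unless NP = RP, polynomial-time estimators need $D_0^2\log N$ snapshots in both cases, and a robust version of the spanning-tree method attains this bound.

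## 1. Introduction

A signal sent across a network is often modeled as the input of a graph filter [11]. In blind deconvolution the filter is unknown, and the observer has only the snapshots
$$
\mathbf y_m=\mathbf H\mathbf x_m+\mathbf n_m,\qquad 1\le m\le M. \tag{1.1}
$$
Here $\mathbf H$ is a shift-invariant channel on a graph of order $N$, the $\mathbf x_m$ are independent copies of a source with known covariance, and the $\mathbf n_m$ are white Gaussian noises of unknown level.

Zare, Shi and Sun [16] showed that an invertible channel can be recovered up to a global sign when the correlations between the frequency components of the source form a connected graph. They estimate the magnitudes of the frequency responses and then propagate signs along a spanning tree. Beyond the mean and covariance, they assume only that the source has finite kurtosis. Their guarantee [16, Theorem 3.4] needs $M$ to be at least of order $D_0^2$, where $1/D_0$ is the weakest nonzero spectral correlation. A tree uses only $N-1$ correlations, so one may hope to do much better by pooling all of them.

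We construct covariances for which such an improvement is statistically possible but, unless NP = RP, cannot be achieved in polynomial time. Suppose that the frequency components of the source have unit variance and kurtosis at most $K$, where $K\ge12$, and that the noise variance is at most one. We ask for all frequency responses within $1/4$, up to a global sign, with probability $1-1/N$. On a family of covariances with $D_0^2\ge N^{1-\varepsilon}$, the required sample sizes have the following orders; see Theorem 3.9.

| Channels | Arbitrary estimators | Polynomial-time estimators, if NP ≠ RP |
|---|---|---|
| All magnitudes equal to $1$ | $K\log N$ | $KD_0^2\log N$ |
| Unknown magnitudes in $[1/2,2]$ | $KD_0^{2/3}\log N$ | $KD_0^2\log N$ |

The last column is attained by the tree method with medians of means in place of empirical covariances. Thus its sample size on this family can be improved by more than a constant factor in polynomial time if and only if NP = RP.

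The gap in the first row is almost the largest possible for covariances whose eigenvalues are at least $1/2$, as ours are. For every such covariance, the tree method is within a factor $O(N)$ of optimal; see Proposition 3.3. For all-pass channels, it is NP-hard even to approximate the optimal sample size within $N^{1-\varepsilon}$; see Theorem 4.2. If factoring integers is hard, the gap also occurs on a single explicit sequence of covariances; see Theorem 4.1.

The construction exploits the fact that the law of the source is unknown. A small part of the power at each frequency can be carried by bursts that occur about once in $KD_0^2$ snapshots. We arrange that the snapshots without a burst already determine the channel, but only as the unique solution of a satisfiability problem. These are asymptotic, worst-case results. We make no claim for Gaussian sources or for covariances with bounded condition number.

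Other approaches to blind identification use sparsity or subspace models for the inputs [9, 12, 15], or known input covariances with an unknown graph [13]. NP-hardness of real phase retrieval from few noiseless measurements was proved in [7]. Gaps between statistical and efficient sample sizes go back to [5], under cryptographic assumptions. The results closest to ours are those of Zhang, Wainwright and Jordan [17] for sparse regression, assuming NP $\not\subset$ P/poly, and of Blanc, Koch, Strassle and Tan [4] for specially constructed concept classes, based on NP-hardness. Like [4], we use the fact that a short sample can be produced without knowing the witness, and we obtain an equivalence with NP = RP. To our knowledge, no computational lower bound has been published for the model of [16].

Section 2 collects the preliminaries. Section 3 constructs the covariances and proves the bounds in the table. Section 4 gives two further applications, and the Appendix analyzes the tree method.

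## 2. Preliminaries in graph signal processing and computation

Throughout, $\kappa$ denotes a sufficiently large absolute constant that may change from line to line, and $\asymp$ denotes equality up to absolute constant factors.

1. *Graph Fourier domain*: Fix any symmetric graph shift of order $N\ge2$ with distinct eigenvalues. Its orthogonal eigenvector matrix defines the graph Fourier transform and diagonalizes every shift-invariant channel. We work only with transformed signals, so (1.1) becomes
$$\mathbf y=\boldsymbol\Gamma\mathbf x+\mathbf n,\qquad \boldsymbol\Gamma=\operatorname{diag}[\gamma(1),\dots,\gamma(N)].$$
The indices $1,\dots,N$ are called frequencies. The channel is *all-pass* if $|\gamma(n)|=1$ for all $n$.

2. *Source graph*: Let $\mathbf C=[C(n,n')]$ be the covariance of $\mathbf x$, normalized to have unit diagonal. The source graph joins distinct $n,n'$ when $C(n,n')\neq0$. When it is connected, put
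$$D_0=\max_{\text{edges }(n,n')}|C(n,n')|^{-1},\qquad \rho=\max_{\text{spanning trees }\mathcal T}\ \min_{(n,n')\in\mathcal T}|C(n,n')|\ \ge\ D_0^{-1}.$$

3. *Median of means*: Let $0<\delta\le1/4$. Split $M\ge\kappa\log(1/\delta)$ independent copies of a variable $Z$ into an odd number, about $8\log(1/\delta)$, of equal groups. With probability at least $1-\delta$, the median of the group means is within $\kappa(\mathbb EZ^2\log(1/\delta)/M)^{1/2}$ of $\mathbb EZ$ [10]. Negating the data negates this estimate.

4. *Polynomial-time estimator*: This is a randomized algorithm that receives $\mathbf C$ and the snapshots, rounded to polynomially many bits, and runs in time polynomial in its input length; cf. [17]. Sufficiently fine rounding affects our upper bounds only through constants.

5. *Unique satisfiability*: Suppose that a randomized polynomial-time algorithm finds, with probability at least a positive constant, the satisfying assignment of every 3-CNF formula that has exactly one. Then NP = RP, by the theorem of Valiant and Vazirani [14].

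## 3. Sample sizes for channel estimation

We use the following quantitative form of the model in [16].

**Assumption 3.1.**

(i) The unknown frequency responses are real and satisfy $1/2\le|\gamma(n)|\le2$.

(ii) The noises are i.i.d. $\mathcal N(\mathbf 0,\sigma^2\mathbf I)$, with $\sigma\in[0,1]$ unknown, and are independent of the sources.

(iii) The sources are i.i.d. with mean zero and known covariance $\mathbf C$. This matrix has unit diagonal and a connected source graph.

(iv) For a known $K\ge12$, we have $\mathbb E\,x(n)^4\le K$ for all $n$. The law of the source is otherwise unknown.

Call an estimate $\gamma_M$ *accurate* if $\max_n|\gamma_M(n)-s\gamma(n)|\le1/4$ for some $s\in\{-1,1\}$. An accurate estimate has the sign pattern of $\gamma$ or of $-\gamma$. This is the only property that our lower bounds use, and it matters for deconvolution because a wrong sign negates a frequency component of every recovered signal.

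Let $0<\delta\le1/4$ and $\ell=\log(N/\delta)$. An estimator is *$\delta$-reliable* for $\mathbf C$ if it is accurate with probability at least $1-\delta$ whenever Assumption 3.1 holds. Let $M^*(\mathbf C,\delta)$ be the least sample size of such an estimator, and let $M^*_{\rm ap}(\mathbf C,\delta)$ be the same quantity when the channel is known to be all-pass.

The *tree estimator* described in the Appendix runs in polynomial time. It is $\delta$-reliable once
$$
M\ge\kappa K\rho^{-2}\ell,\qquad\text{and hence once}\qquad M\ge \kappa KD_0^2\ell. \tag{3.1}
$$

### 3.1. Lower bounds from rare bursts

Rare large values are a standard device in heavy-tailed lower bounds [6]. We need a matrix version. Say that $\mathbf R$ is a *$p$-reduction* of $\mathbf C$ if $\mathbf 0\preceq\mathbf R\preceq\mathbf C$ and all diagonal entries of $\mathbf C-\mathbf R$ are at most $p$. Write $\Pr_{\mathbf Q}$ for the law of $M$ independent $\mathcal N(\mathbf 0,\mathbf Q+\sigma^2\mathbf I)$ vectors.

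**Proposition 3.2.** *Let $\mathbf R$ be a $p$-reduction of $\mathbf C$, where $p>0$. There is a source satisfying Assumption 3.1 such that, for every channel, every noise level and every event $E$, the snapshots obey*
$$
\Pr(E)\ge e^{-12p^2M/K}\,{\Pr}_{\boldsymbol\Gamma\mathbf R\boldsymbol\Gamma}(E). \tag{3.2}
$$

*Proof.* We may assume $p\le1$. Put $\mathbf P=\mathbf C-\mathbf R$ and $q=6p^2/K\le1/2$. Let
$$\mathbf x=\mathbf g+q^{-1/2}\xi\,\mathbf g',$$
where $\mathbf g\sim\mathcal N(\mathbf 0,\mathbf R)$, $\mathbf g'\sim\mathcal N(\mathbf 0,\mathbf P)$ and $\xi\sim\text{Bernoulli}(q)$ are independent. Then $\mathbf x$ has mean zero and covariance $\mathbf C$, and
$$\mathbb E\,x(n)^4=3+3P(n,n)^2(1-q)/q\le3+K/2\le K.$$
With probability $(1-q)^M\ge e^{-2qM}$, all $M$ copies of $\xi$ vanish. Given this event, the snapshots have law $\Pr_{\boldsymbol\Gamma\mathbf R\boldsymbol\Gamma}$. ∎

Suppose now that two admissible channels $\boldsymbol\Gamma,\boldsymbol\Gamma'$ have sign patterns that are neither equal nor opposite, and that $\boldsymbol\Gamma\mathbf R\boldsymbol\Gamma=\boldsymbol\Gamma'\mathbf R'\boldsymbol\Gamma'$ for two $p$-reductions $\mathbf R,\mathbf R'$. No estimate is accurate for both channels. So one of the two failure events has probability at least $1/2$ under the common Gaussian law. By (3.2), every $\delta$-reliable estimator has
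$$
M\ge\frac{K\log(1/(2\delta))}{12p^2}. \tag{3.3}
$$

This gives an unconditional limit on how far (3.1) can be improved.

**Proposition 3.3.** *If $\mathbf C\succeq\mathbf I/2$ satisfies Assumption 3.1, then*
$$
M^*_{\rm ap}(\mathbf C,\delta)\ge\frac{K\log(1/(2\delta))}{12\min(1,4N\rho^2)}.
$$
*In particular, for $\delta=1/N$ and $N\ge4$, the tree estimator is within a factor $O(N)$ of optimal.*

*Proof.* The edges with $|C(n,n')|>\rho$ do not form a connected graph. After reordering the frequencies we can therefore write
$$\mathbf C=\begin{pmatrix}\mathbf E_1&\mathbf B\\ \mathbf B^\top&\mathbf E_2\end{pmatrix},$$
where all entries of $\mathbf B$ have modulus at most $\rho$. Put $t=\sqrt N\rho$. We apply (3.3) to the channels $\mathbf I$ and $\operatorname{diag}(\mathbf I,-\mathbf I)$, so it suffices to find a block-diagonal $\min(1,2t)$-reduction. If $t\ge1/2$, take $\mathbf R=\mathbf 0$.

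If $t<1/2$, set
$$\mathbf X=t^{-1}\mathbf B\mathbf B^\top+t\mathbf I,\qquad \mathbf P_1=(\mathbf X^{-1}+\mathbf E_1^{-1})^{-1},\qquad \mathbf P_2=\mathbf B^\top\mathbf P_1^{-1}\mathbf B.$$
Then $\mathbf P_1\preceq\mathbf X$ and $\mathbf P_1\preceq\mathbf E_1$. Since Schur complements of $\mathbf C$ are at least $\mathbf I/2$, we also have
$$\mathbf P_2\preceq t\mathbf I+\mathbf B^\top\mathbf E_1^{-1}\mathbf B\preceq\mathbf E_2.$$
Hence $\mathbf R=\operatorname{diag}(\mathbf E_1-\mathbf P_1,\mathbf E_2-\mathbf P_2)\succeq\mathbf 0$. Moreover $\mathbf C-\mathbf R\succeq\mathbf 0$, because its first block $\mathbf P_1$ is positive definite and has zero Schur complement. The rows and columns of $\mathbf B$ have norm at most $t$. So the diagonal entries of $\mathbf P_1$ are at most $2t$, and those of $\mathbf P_2$ are at most $t+2t^2\le2t$. ∎

### 3.2. A family of source covariances

Fix $d\ge5$. A *label* is a function $\{0,1\}^d\to\{-1,1\}$ that depends on at most five variables. Examples are the constant $1$ and $\chi_u(w)=(-1)^{w_u}$. A *relation* is a tuple $(a;b_1,\dots,b_4;c_1,\dots,c_4)$ such that
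$$
a=c_1b_1+c_2b_2+c_3b_3+c_4b_4\quad\text{on }\{0,1\}^d. \tag{3.4}
$$
Here $c_j\in\{0,\pm\frac12,\pm1\}$, and $a,b_1,\dots,b_4$ are labels, not necessarily distinct, that together depend on at most five variables. The set $\mathcal R$ of all relations has $O(d^5)$ elements.

An assignment $\tau$ of signs to labels is *consistent* if, in every relation,
$$\tau(b_1)=\tau(b_2)=\tau(b_3)=\tau(b_4)\quad\text{implies}\quad\tau(a)=\tau(b_1).$$
A *public set* $F$ is a set of labels that contains $1$ and whose members each depend on at most four variables. It is *separating* if the values $f(w)$, $f\in F$, determine $w\in\{0,1\}^d$.

The use of all Boolean functions of a few variables is borrowed from the long code [3]. The next statement plays the role that the complement property [2] plays in real phase retrieval.

**Proposition 3.4.** *If $F$ is separating, then every consistent $\tau$ that is constant on $F$ is constant.*

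*Proof.* Replacing $\tau$ by $-\tau$ if necessary, assume $\tau=1$ on $F$. Fix a set $J$ of at most five variables and put $\Omega=\{0,1\}^J$. For $A\subset\Omega$, let $f_A$ be the label that equals $-1$ exactly when $w|_J\in A$.

For disjoint $A,A'$ we have $f_{A\cup A'}+f_\emptyset=f_A+f_{A'}$. Solving for any one term gives a relation, after repeating one of the other labels with coefficient zero. So $\tau$ cannot give one term a sign opposite to the other three, and the product of the four signs is $1$. As $\tau(f_\emptyset)=1$, it follows that
$$
\tau(f)=\prod_{i\in I_J}f(i),\qquad I_J:=\{i\in\Omega:\tau(f_{\{i\}})=-1\}, \tag{3.5}
$$
for every label $f$ that depends only on $J$.

The relation $f_\Omega=-f_\emptyset$ gives $\tau(f_\Omega)=1$, so $|I_J|$ is even. If $|I_J|\ge4$, partition $\Omega$ into sets $A_1,\dots,A_4$ that each contain an odd number of points of $I_J$. Then $f_\emptyset=\frac12\sum_jf_{A_j}$ and every $\tau(f_{A_j})$ equals $-1$, which contradicts consistency. Thus $|I_J|\in\{0,2\}$.

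Suppose that some $I_J$ has two points, and let $u$ be a variable at which they differ. Then $\tau(\chi_u)=-1$. By (3.5), for every $J\ni u$ with $|J|\le5$, the set $I_J$ consists of a point $i_J$ with $u$-th bit $0$ and a point $i'_J$ with $u$-th bit $1$. If $u\in J'\subset J$, then applying (3.5) to the labels $f_{\{i\}}$ of $J'$ shows that $i_J,i'_J$ restrict to $i_{J'},i'_{J'}$. The sets $J'=\{u,v\}$ therefore define points $w\ne w'$ of $\{0,1\}^d$ with $I_J=\{w|_J,w'|_J\}$ for all these $J$.

The variables of each $f\in F$ lie in such a $J$. Hence $f(w)f(w')=\tau(f)=1$ for all $f\in F$, contrary to separation. So every $I_J$ is empty and $\tau\equiv1$. ∎

We now attach a covariance to a public set $F$ and an integer $D\ge5$. To each relation $r$, in a fixed order, we allot $4D^2+1$ frequencies: a *probe* $n_r$ with label $a$, and four *blocks* of $D^2$ frequencies with labels $b_1,\dots,b_4$. Thus $N=(4D^2+1)|\mathcal R|$. Denote the label of frequency $n$ by $f_n$.

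Within a relation, let $\mathbf e_0$ be the coordinate vector of the probe. For $1\le j\le4$, let $\mathbf e_j$ be the unit vector equal to $1/D$ on block $j$ and zero elsewhere. Let $\boldsymbol\Pi_r$ be the orthogonal projection onto $\{\sum_{j=1}^4\alpha_j\mathbf e_j:\sum_j\alpha_j=0\}$. Define
$$
\mathbf z_r(\alpha)=\mathbf e_0+\sum_{j=1}^4\alpha_j\mathbf e_j,\qquad \mathbf z_r=\mathbf z_r(\tfrac14,\tfrac14,\tfrac14,\tfrac14),\qquad \mathbf G_r=\mathbf z_r\mathbf z_r^\top+D\boldsymbol\Pi_r.
$$
Under the covariance $\mathbf G_r$, each block carries a large fluctuation. The four fluctuations cancel in the sum of the blocks, which equals the probe.

Next, join all frequencies with labels in $F$ by one path, called the *public path*. For each label outside $F$, join its frequencies by a separate path. Each path visits its frequencies in increasing order. Let $\mathbf A$ be the adjacency matrix of this union of paths, and set
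$$
\mathbf C_F=\mathbf L+\frac14\sum_{r\in\mathcal R}\mathbf G_r,\qquad \mathbf L=\boldsymbol\Delta+\frac18\mathbf A, \tag{3.6}
$$
where the diagonal matrix $\boldsymbol\Delta$ gives $\mathbf C_F$ unit diagonal.

The matrix $\mathbf G_r$ has diagonal entry $1$ at the probe. Its entries between the probe and a block, within a block, and between two blocks are respectively
$$\frac1{4D},\qquad \frac1{16D^2}+\frac3{4D},\qquad \frac1{16D^2}-\frac1{4D}.$$
Hence $\frac34\mathbf I\preceq\boldsymbol\Delta\preceq\mathbf I$. Together with $\|\mathbf A\|\le2$, these values give
$$
\tfrac12\mathbf I\preceq\mathbf L\preceq\tfrac54\mathbf I,\qquad \mathbf C_F\succeq\tfrac12\mathbf I,\qquad 16D\le D_0\le17D. \tag{3.7}
$$
The path edges are exactly the off-diagonal entries of $\mathbf C_F$ that are at least $1/10$. The relations $a=1\cdot a+0\cdot1$ show that every label occurs and that the source graph is connected. There are at least two paths, since a parity of five variables is not public.

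The following inequality supplies all the reductions of $\mathbf C_F$ that we need.

**Proposition 3.5.** *Let $\sum_j\alpha_j=1$ and $\sum_j\alpha_j^2\le\lambda$, where $\lambda\ge1$. Put $\theta_\lambda=(1+\lambda/D)^{-1}$. Then $\mathbf G_r-\theta_\lambda\mathbf z_r(\alpha)\mathbf z_r(\alpha)^\top$ is positive semidefinite, with diagonal entries at most $\lambda/D$.*

*Proof.* The vector $\mathbf k=\mathbf z_r(\alpha)-\mathbf z_r$ lies in the range of $\boldsymbol\Pi_r$, and $\|\mathbf k\|_2^2=\sum_j\alpha_j^2-\frac14\le\lambda$. For every $\mathbf u$, the Cauchy–Schwarz inequality gives
$$\langle\mathbf u,\mathbf z_r(\alpha)\rangle^2\le\Big(1+\frac\lambda D\Big)\Big(\langle\mathbf u,\mathbf z_r\rangle^2+\frac D\lambda\langle\mathbf u,\mathbf k\rangle^2\Big)\le\theta_\lambda^{-1}\mathbf u^\top\mathbf G_r\mathbf u.$$
The diagonal entry at the probe is $1-\theta_\lambda\le\lambda/D$. On the blocks, the diagonal entries of $\mathbf G_r$ itself are at most $1/D$. ∎

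### 3.3. Channel estimation without a time constraint

Our estimator first recovers the signs along each path. It then uses each relation to predict the sign of the probe from any proposed signs of the four blocks. Only the prediction from the true signs needs to be correct, because Proposition 3.4 then excludes every other solution.

**Proposition 3.6.** *If $F$ is separating, then*
$$M^*_{\rm ap}(\mathbf C_F,\delta)\le\kappa K\ell\qquad\text{and}\qquad M^*(\mathbf C_F,\delta)\le\kappa KD^{2/3}\ell.$$
*The estimators run in polynomial time, apart from solving one Boolean constraint system with five variables per constraint.*

*Proof.* **Step 1: normalization.** Apply Proposition A.1 to the first half of the snapshots. Its error bound is $\zeta=\kappa(K\ell/M)^{1/2}$, and we take $M$ large enough that $\zeta\le1/160$. Condition on this half, and on the event of that proposition, which has probability at least $1-\delta/2$.

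Since path edges have $C(n,n')\ge1/10$, we obtain the sign $t(n)$ of $\gamma(n)$ relative to the first vertex of its path. We also obtain $\beta(n)\in[1/2,2]$ within $40\zeta\le1/4$ of $|\gamma(n)|$. The ratios $\mu(n)=|\gamma(n)|/\beta(n)$ satisfy
$$|\mu(n)-1|\le\nu:=80\zeta\le1/2.$$
For all-pass channels we instead take $\beta(n)=1$ and $\nu=0$.

For a label $f$, let $s(f)$ be the sign of $\gamma$ at the first vertex of the path that carries $f$. Then $s$ is constant on $F$. A snapshot from the second half yields
$$\tilde y(n):=t(n)y(n)/\beta(n)=s(f_n)\mu(n)x(n)+\tilde n(n),$$
where the $\tilde n(n)$ are independent noises of variance at most $4$. By (A.1), $\mathbb E\,\tilde y(n)^4\le304K$.

**Step 2: local predictions.** Put $W=28+D\nu^2$ and $T=32(304KW)^{1/2}$. For a relation $r$ and $\vartheta\in\{-1,1\}^4$, define
$$X_\vartheta=\sum_{j=1}^4\vartheta_j\langle\mathbf e_j,\tilde{\mathbf y}\rangle,\qquad Z_\vartheta=\tilde y(n_r)\mathbf 1_{\{|\tilde y(n_r)|\le T\}}X_\vartheta.$$
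Let $\Phi_r(\vartheta)$ be the sign of the median-of-means estimate of $\mathbb EZ_\vartheta$. Then $\Phi_r(-\vartheta)=-\Phi_r(\vartheta)$.

Consider the true pattern $\vartheta_j=s(b_j)$. Let $\mathbf h=\mathbf e_1+\dots+\mathbf e_4$, and let $\mathbf h'$ be its entrywise product with $\mu$. Then $X_\vartheta$ equals $\langle\mathbf h',\mathbf x\rangle$ plus independent noise of variance at most $16$. Since $\boldsymbol\Pi_r\mathbf h=\mathbf 0$, we have
$$\|\boldsymbol\Pi_r\mathbf h'\|_2\le2\nu,\qquad\|\mathbf h'\|_2\le3,\qquad|\langle\mathbf z_r,\mathbf h'\rangle|\le\tfrac32.$$
By (3.6) and (3.7),
$$\mathbb EX_\vartheta^2\le16+\tfrac{45}4+\tfrac9{16}+D\nu^2\le W.$$
Each of the $4D^2$ block frequencies $n$ has $C(n_r,n)\ge1/(16D)$. Summing over them gives
$$s(a)\,\mathbb E[\tilde y(n_r)X_\vartheta]=\frac{\mu(n_r)}D\sum_n\mu(n)C(n_r,n)\ge\frac1{16}.$$
By the Cauchy–Schwarz inequality, truncation at $T$ changes this expectation by at most $(304KW)^{1/2}/T=1/32$. Therefore
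$$s(a)\,\mathbb EZ_\vartheta\ge\tfrac1{32},\qquad \mathbb EZ_\vartheta^2\le T^2W\le\kappa KW^2.$$

If $M\ge\kappa KW^2\ell$, a union bound over the at most $N$ relations shows that, with probability at least $1-\delta/2$,
$$
\Phi_r\big(s(b_1),\dots,s(b_4)\big)=s(a)\qquad\text{for all }r\in\mathcal R. \tag{3.8}
$$
For all-pass channels $W=28$, so $M\ge\kappa K\ell$ suffices. In general $W^2\le\kappa\big(1+D^2(K\ell/M)^2\big)$, so $M\ge\kappa KD^{2/3}\ell$ suffices.

**Step 3: global signs.** Find any sign assignment $\tilde s$ that is constant on $F$ and satisfies (3.8) in place of $s$. Put $\tau=s\tilde s$. If $\tau(b_1)=\dots=\tau(b_4)=\iota$ in a relation, then $\tilde s(a)=\iota s(a)$, because $\Phi_r$ is odd. So $\tau$ is consistent and constant on $F$, and Proposition 3.4 gives $\tilde s=\pm s$. The estimate $\gamma_M(n)=\tilde s(f_n)t(n)\beta(n)$ is therefore accurate. ∎

The factor $D^{2/3}$ arises because errors in the magnitudes spoil the cancellation between the blocks. No estimator can avoid it.

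**Proposition 3.7.** *For every public set $F$,*
$$M^*(\mathbf C_F,\delta)\ge KD^{2/3}\log(1/(2\delta))/3500.$$

*Proof.* Put $\nu=D^{-1/3}/2$. Let $\mathbf V$ be the diagonal matrix whose entries are negative exactly on the public path, and have modulus $1-\nu$ on the first block of each relation and $1$ elsewhere. We compare the channels $\mathbf I$ and $\mathbf V^{-1}$.

The signs of $\mathbf V$ are constant on each path. Hence $\|\mathbf V\mathbf L\mathbf V-\mathbf L\|\le5\nu/2$, and (3.7) gives $\mathbf V\mathbf L\mathbf V\preceq(1+5\nu)\mathbf L$.

In a relation $r$, let $v_0,v_1,\dots,v_4$ be the values of $\mathbf V$ on the probe and the blocks. Then $|v_1-v_2|\ge\nu$. Define $\alpha=\alpha^r$ by
$$\alpha_1=\frac{v_0-v_2}{v_1-v_2},\qquad\alpha_2=1-\alpha_1,\qquad\alpha_3=\alpha_4=0.$$
We have $\mathbf V\mathbf z_r(\alpha)=v_0\mathbf z_r(\alpha')$, where $\alpha'_j=v_0v_j\alpha_j$. Both $\alpha$ and $\alpha'$ have sum $1$ and squared norm at most $\lambda=13/\nu^2$. By Proposition 3.5, the matrices
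$$\mathbf R=\frac{\mathbf L}{1+5\nu}+\frac{\theta_\lambda}4\sum_r\mathbf z_r(\alpha^r)\mathbf z_r(\alpha^r)^\top\qquad\text{and}\qquad\mathbf R'=\mathbf V\mathbf R\mathbf V$$
are $p$-reductions of $\mathbf C_F$ with $p=7\nu+\lambda/(4D)\le17D^{-1/3}$. Since $\mathbf V^{-1}\mathbf R'\mathbf V^{-1}=\mathbf R$, the claim follows from (3.3). ∎

### 3.4. Channel estimation in polynomial time

For $w\in\{0,1\}^d$, consider the all-pass channel $\boldsymbol\Gamma_w=\operatorname{diag}[f_1(w),\dots,f_N(w)]$. An accurate estimate of $\boldsymbol\Gamma_w$ reveals $w$, by comparing frequencies with labels $\chi_u$ and $1$. The next proposition shows that its snapshots without a burst can be simulated without knowing $w$.

**Proposition 3.8.** *For every public set $F$ and every $w$, there is a $(1/D)$-reduction $\mathbf R_w$ of $\mathbf C_F$ with the following property. The matrix $\mathbf Q=\boldsymbol\Gamma_w\mathbf R_w\boldsymbol\Gamma_w$ is rational, satisfies $\mathbf Q\succeq\mathbf I/2$, and can be computed in time polynomial in $N$ from $F$, $D$ and the values $f(w)$, $f\in F$.*

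*Proof.* In a relation $r$ with coefficient vector $c^r$, put $\alpha^r_j=c^r_j\,a(w)b_j(w)$. By (3.4), $\sum_j\alpha^r_j=a(w)^2=1$, and clearly $\sum_j(\alpha^r_j)^2\le4$. By Proposition 3.5,
$$\mathbf R_w=\mathbf L+\frac{\theta_4}4\sum_r\mathbf z_r(\alpha^r)\mathbf z_r(\alpha^r)^\top$$
is a $(1/D)$-reduction. Since $\boldsymbol\Gamma_w\mathbf z_r(\alpha^r)=a(w)\mathbf z_r(c^r)$, we obtain
$$\mathbf Q=\boldsymbol\Gamma_w\mathbf L\boldsymbol\Gamma_w+\frac{\theta_4}4\sum_r\mathbf z_r(c^r)\mathbf z_r(c^r)^\top.$$
The sum does not involve $w$. The first term is at least $\mathbf I/2$, and involves $w$ only through the products $f_n(w)f_{n'}(w)$ on path edges. These products are given on the public path and equal $1$ on the other paths. ∎

We now encode formulas by public sets. Let $\varphi$ be a 3-CNF formula in $d$ variables, and let $J_0$ be a possibly empty set of its variables. Let $F(\varphi,J_0)$ consist of the following labels:

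- the constant $1$ and the labels $\chi_u$, $u\in J_0$;
- for each clause, each variable $u$ and each bit $\iota$, the label that equals $-1$ exactly when the clause is violated and $w_u=\iota$.

If $w$ violates a clause, the labels of the second kind determine $w$. If $w$ satisfies $\varphi$, they all equal $1$. Hence
$$
F(\varphi,J_0)\text{ is separating}\iff\text{no two satisfying assignments agree on }J_0. \tag{3.9}
$$
Moreover, the public values of a satisfying assignment are known from its restriction to $J_0$.

Finally, fix $0<\varepsilon<1$ and choose $D=(5|\mathcal R|)^{\lceil1/\varepsilon\rceil}$. Then $N$ is polynomial in $d$ and $N\le D^{2+\varepsilon}$, so $D^2\ge N^{1-\varepsilon}$. Let $\mathcal C_\varepsilon$ be the family of all resulting matrices $\mathbf C_F$ with $d\ge5$ and $F$ separating.

**Theorem 3.9.** *Fix $0<\varepsilon<1$ and $K\ge12$. Consider the model (1.1) under Assumption 3.1, with $\delta=1/N$. Every $\mathbf C\in\mathcal C_\varepsilon$ satisfies $\mathbf C\succeq\mathbf I/2$ and $D_0^2\ge N^{1-\varepsilon}$, and the following statements hold.*

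(i) *For every $\mathbf C\in\mathcal C_\varepsilon$,*
$$M^*_{\rm ap}(\mathbf C,\delta)\asymp K\log N\qquad\text{and}\qquad M^*(\mathbf C,\delta)\asymp KD_0^{2/3}\log N.$$

(ii) *The tree estimator runs in polynomial time and is $\delta$-reliable with $\kappa KD_0^2\log N$ snapshots.*

(iii) *Unless NP = RP, no polynomial-time estimator that reads at most $KD_0^2\log N/7000$ snapshots is $\delta$-reliable for all but finitely many $\mathbf C\in\mathcal C_\varepsilon$. This holds even if the channel is known to be all-pass and $\sigma$ is any known rational constant in $[0,1]$.*

(iv) *If NP = RP, both orders in* (i) *are attained in polynomial time.*

*Proof.* Part (i) follows from (3.7) and Propositions 3.3, 3.6 and 3.7. Part (ii) is (3.1).

For (iii), suppose that such an estimator exists. Let $\varphi$ have sufficiently many variables and exactly one satisfying assignment $w$, and take $F=F(\varphi,\emptyset)$. Then $\mathbf C_F\in\mathcal C_\varepsilon$ by (3.9), and $f(w)=1$ for all $f\in F$. So both $\mathbf C_F$ and the matrix $\mathbf Q$ of Proposition 3.8 can be computed from $\varphi$ in polynomial time.

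By (3.7), the estimator reads at most $M=\lfloor KD^2\log(1/\delta)/24\rfloor$ snapshots. Let $E$ be the event that its output is not accurate for $\boldsymbol\Gamma_w$. Applying Proposition 3.2 to $\mathbf R_w$ gives
$$
{\Pr}_{\mathbf Q}(E)\le\delta\,e^{12M/(KD^2)}\le\sqrt\delta\le\tfrac12. \tag{3.10}
$$

Rounded samples from $\Pr_{\mathbf Q}$ can be generated in polynomial time, up to total variation distance $1/10$. Indeed, $\mathbf Q\succeq\mathbf I/2$, so every coordinate has density at most one. If a Cholesky factor and the Gaussian variables are computed with polynomially many extra bits, then no rounded value changes, except with probability $1/10$.

Running the estimator on these simulated snapshots thus reveals $w$ with probability at least $2/5$. By the theorem of Valiant and Vazirani, NP = RP.

For (iv), note that $N$ determines $d$ and the layout of the labels. The paths, and hence $F$, can be read from $\mathbf C$. If NP = RP, the constraint system in Proposition 3.6 can be solved in randomized polynomial time with failure probability at most $\delta/2$, by fixing one variable at a time. Apply that proposition with $\delta/2$ in place of $\delta$. ∎

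**Remark 3.10.** The gap does not depend on high confidence. Inequality (3.10) also holds for $\delta=1/4$, where it gives a polynomial-time lower bound of order $KD_0^2$, unless NP = RP.

A smaller gap persists for light-tailed coordinates. Take $q=p=1/D$ in the proof of Proposition 3.2. Each $x(n)$ is then a mixture of two centered Gaussians of variance at most $2$, and the factor in (3.2) becomes $e^{-2M/D}$. For these sources, part (iii) holds with $\frac14D\log N$ snapshots in place of $KD_0^2\log N/7000$.

## 4. Two applications of the construction

In this section we apply Propositions 3.6 and 3.8 to two other kinds of formulas. As before, $K\ge12$ and $0<\varepsilon<1$ are fixed and $\delta=1/N$.

### 4.1. An explicit sequence of source covariances

In Theorem 3.9 the hard instance is written into the covariance, which an observer could study in advance. Under a stronger complexity assumption, the instance can be moved entirely into the unknown channel and source law.

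**Theorem 4.1.** *There are matrices $\mathbf C_k\in\mathcal C_\varepsilon$, $k\ge2$, computable in time polynomial in $k$, with the following property. Suppose that a polynomial-time estimator reads at most $KD_0^2\log N/7000$ snapshots and is $\delta$-reliable for every $\mathbf C_k$ on all-pass channels. Then integers can be factored in randomized polynomial time. If the estimator also uses advice of polynomial length, computed from $\mathbf C_k$ at any cost, then factoring has circuits of polynomial size.*

*Proof.* Consider a circuit whose inputs are a $k$-bit integer and a list of $k$ further $k$-bit integers. It checks that the list is nondecreasing, that each entry is $1$ or a prime, and that the product of the list equals the first integer. Such a circuit can be built in polynomial time [1]. Introducing one variable for each gate turns it into a 3-CNF formula $\varphi_k$ whose satisfying assignments correspond bijectively to the accepted inputs.

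Let $J_0$ consist of the bits of the first integer. By unique factorization and (3.9), $F=F(\varphi_k,J_0)$ is separating. Put $\mathbf C_k=\mathbf C_F$.

Given a positive integer to factor, we know the public values of the corresponding satisfying assignment $w$. We can therefore compute $\mathbf Q$, simulate snapshots, and recover $w$ with probability at least $2/5$, exactly as in Theorem 3.9. The result can be verified, so the trial can be repeated. Since $\mathbf C_k$ depends only on $k$, the same advice serves all $k$-bit integers. After reducing the failure probability below $2^{-k}$, the random bits can be fixed as well. ∎

### 4.2. Evaluation of the optimal sample size

One may also seek a sharper, efficiently computable substitute for $D_0$ or $\rho$, without asking for an efficient estimator. For $\mathbf C\succeq\mathbf I/2$, the number $\kappa K\rho^{-2}\log N$ is an upper bound for $M^*_{\rm ap}$ that is tight within a factor $O(N)$, by (3.1) and Proposition 3.3. This factor is essentially the best possible.

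**Theorem 4.2.** *Unless P = NP, no polynomial-time algorithm outputs a number between $M^*_{\rm ap}(\mathbf C,1/N)$ and $N^{1-\varepsilon}M^*_{\rm ap}(\mathbf C,1/N)$ for every rational $\mathbf C\succeq\mathbf I/2$ of order $N\ge4$ with unit diagonal and connected source graph.*

*Proof.* Given a 3-CNF formula, add an unused variable to obtain $\varphi$. Build $\mathbf C_F$ for $F=F(\varphi,\emptyset)$, with $\varepsilon/2$ in place of $\varepsilon$.

If $\varphi$ is unsatisfiable, then $F$ is separating, and $M^*_{\rm ap}\le\kappa K\log N$ by Proposition 3.6.

Otherwise $\varphi$ has two satisfying assignments $w\ne w'$. They have the same public values, and hence the same matrix $\mathbf Q$ in Proposition 3.8. The channels $\boldsymbol\Gamma_w$ and $\boldsymbol\Gamma_{w'}$ agree at the label $1$ and differ at some label $\chi_u$. By (3.3),
$$M^*_{\rm ap}\ge KD^2\log(N/2)/12\ge KN^{1-\varepsilon/2}\log(N/2)/12.$$
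For large $N$, an approximation within $N^{1-\varepsilon}$ distinguishes the two cases. ∎

## Appendix A. Robust covariance estimates and the tree estimator

This appendix gives the version of the method of [16] used above. The covariance of a snapshot is $\boldsymbol\Sigma=\boldsymbol\Gamma\mathbf C\boldsymbol\Gamma+\sigma^2\mathbf I$. Let $\Sigma_M(n,n')$ be the median-of-means estimate of $\mathbb E\,y(n)y(n')$.

**Proposition A.1.** *Under Assumption 3.1, let $M\ge\kappa\ell$ and $\zeta=\kappa(K\ell/M)^{1/2}$. With probability at least $1-\delta/2$, the following hold for all edges $(n,n')$ of the source graph.*

(i) *If $|C(n,n')|>4\zeta$, then $\Sigma_M(n,n')/C(n,n')$ has the sign of $\gamma(n)\gamma(n')$.*

(ii) *From this edge one can compute numbers $\beta(i)\in[1/2,2]$, $1\le i\le N$, with*
$$\big|\beta(i)-|\gamma(i)|\big|\le4\zeta/|C(n,n')|.$$

*Proof.* Since $K\ge12$,
$$
\mathbb E\,y(n)^4\le16K+24+3\le19K. \tag{A.1}
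$$
So every product $y(n)y(n')$ has second moment at most $19K$. By a union bound, all entries of $\boldsymbol\Sigma_M-\boldsymbol\Sigma$ have modulus at most $\zeta$ with probability at least $1-\delta/2$. Part (i) follows from $|\Sigma(n,n')|\ge|C(n,n')|/4$.

For (ii), we use the identity, also employed in [16],
$$2\sigma^2=\Sigma(n,n)+\Sigma(n',n')-\Big(\big(\Sigma(n,n)-\Sigma(n',n')\big)^2+\frac{4\Sigma(n,n')^2}{C(n,n')^2}\Big)^{1/2}.$$
Substituting $\boldsymbol\Sigma_M$ gives an estimate $\sigma_M^2$ with error at most $2\zeta+\zeta/|C(n,n')|$. Let $\beta(i)^2$ be the point of $[1/4,4]$ nearest to $\Sigma_M(i,i)-\sigma_M^2$. Then $|\beta(i)^2-\gamma(i)^2|\le4\zeta/|C(n,n')|$, and (ii) follows because $\beta(i)+|\gamma(i)|\ge1$. ∎

The tree estimator chooses a spanning tree that attains $\rho$, propagates signs along it by (i), and takes the magnitudes from (ii) on one of its edges. On the event of Proposition A.1, it is accurate whenever $\zeta\le\rho/16$. This proves (3.1).

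## References

[1] M. Agrawal, N. Kayal and N. Saxena, PRIMES is in P, *Ann. of Math.* 160 (2004).

[2] R. Balan, P. Casazza and D. Edidin, On signal reconstruction without phase, *Appl. Comput. Harmon. Anal.* 20 (2006).

[3] M. Bellare, O. Goldreich and M. Sudan, Free bits, PCPs, and nonapproximability: towards tight results, *SIAM J. Comput.* 27 (1998).

[4] G. Blanc, C. Koch, C. Strassle and L.-Y. Tan, Computational-statistical tradeoffs from NP-hardness, arXiv:2507.13222.

[5] S. Decatur, O. Goldreich and D. Ron, Computational sample complexity, *SIAM J. Comput.* 29 (2000).

[6] L. Devroye, M. Lerasle, G. Lugosi and R. I. Oliveira, Sub-Gaussian mean estimators, *Ann. Statist.* 44 (2016).

[7] M. Fickus, D. G. Mixon, A. A. Nelson and Y. Wang, Phase retrieval from very few measurements, arXiv:1307.7176.

[9] Y. Li, K. Lee and Y. Bresler, Optimal sample complexity for blind gain and phase calibration, arXiv:1512.07293.

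[10] G. Lugosi and S. Mendelson, Mean estimation and regression under heavy-tailed distributions: a survey, *Found. Comput. Math.* 19 (2019).

[11] A. Ortega, P. Frossard, J. Kovačević, J. M. F. Moura and P. Vandergheynst, Graph signal processing: overview, challenges, and applications, *Proc. IEEE* 106 (2018).

[12] S. Segarra, G. Mateos, A. G. Marques and A. Ribeiro, Blind identification of graph filters, arXiv:1604.07234.

[13] R. Shafipour, S. Segarra, A. G. Marques and G. Mateos, Identifying the topology of undirected networks from diffused non-stationary graph signals, arXiv:1801.03862.

[14] L. G. Valiant and V. V. Vazirani, NP is as easy as detecting unique solutions, *Theoret. Comput. Sci.* 47 (1986).

[15] C. Ye and G. Mateos, Blind deconvolution on graphs: exact and stable recovery, arXiv:2409.12164.

[16] A. Zare, Y. Shi and Q. Sun, Blind deconvolution of nonstationary graph signals over shift-invariant channels, arXiv:2508.17210.

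[17] Y. Zhang, M. J. Wainwright and M. I. Jordan, Lower bounds on the performance of polynomial-time algorithms for sparse linear regression, arXiv:1402.1918.
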